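# A SHORT CONVERGENCE PROOF FOR THE LOGARITHMIC QUADRATIC METHOD FOR PSEUDOMONOTONE EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of P. N. Anh's convergence theorem for the logarithmic quadratic extragradient method. The theorem concerns solvable pseudomonotone equilibrium problems on $\mathbb R^n_+$ whose bifunction satisfies a Lipschitz-type condition, is closed convex in the second variable and is upper semicontinuous in the first. We add the two optimality conditions of an iteration before estimating their logarithmic terms, and these terms then telescope. The proof needs neither subgradients nor joint lower semicontinuity, and it allows a larger range of parameters. As a complement, we prove Anh's line search theorem for solvable problems under his hypotheses, with his step rule replaced by Armijo's.

## 1. Introduction

Let $C=\mathbb R^n_+$, and let $f:C\times C\to\mathbb R$ vanish on the diagonal. The equilibrium problem associated with $f$ is
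$$\text{find } x^*\in C \text{ with } f(x^*,u)\ge 0\quad\forall u\in C. \tag{EP}$$
Its solution set is denoted by $S$. Convex programs, complementarity problems and Nash games can be put in this form [3].

Korpelevich's extragradient method [9] was carried over to (EP) in [6, 11]. Interior versions, based on the logarithmic quadratic regularization of Auslender, Teboulle and Ben-Tiba [2], were studied by Anh [1] and by Nguyen, Strodiot and Nguyen [10]. Anh's main result [1, Theorem 3.4] is the convergence of the iterates for a pseudomonotone bifunction of Lipschitz type. His proof estimates the two logarithmic terms of an iteration separately. It then identifies the cluster points by passing to the limit in the subproblems and invoking an auxiliary equilibrium problem.

We estimate the two terms together. Everything that distinguishes the method from its Euclidean counterpart then reduces to the inequality
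$$x\Big(y\log\frac xy+z\log\frac yz+u\log\frac zx\Big)\le x(x-y)+x(y-z)+u(z-x)=(u-x)(z-x) \tag{1.1}$$
for real numbers $x,y,z>0$ and $u\ge0$. This is $\log t\le t-1$ applied to each term, and the intermediate iterate $y$ cancels. We obtain one estimate, valid for all $u\in C$, which both bounds the iterates and identifies their limit. No auxiliary problem, subdifferential calculus or limit of the regularizing function is needed. The cancellation also repairs the proof in [1], which because of a sign error covers only part of the stated parameter range (Remark 3.6).

Our contribution to the main proof is this joint estimate. Bounding logarithms by $1-1/t\le\log t\le t-1$ is the device of [1, 2], and the regrouping that leads to (1.1) is a form of the three-point identity of Chen and Teboulle [4]. The rest is the usual Fejér argument. In particular, keeping the comparison point free in order to identify the limit is standard for quadratic regularization; see [5, Theorem 1] and [8, Theorem 3.1].

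Section 2 fixes the notation and derives the optimality condition for the subproblems. Section 3 proves the main theorem. Section 4, which is not needed for that theorem, treats the line search algorithm of [1]. Section 5 specializes the main theorem to complementarity problems.

## 2. Preliminaries

Throughout, $f(x,x)=0$ and $f(x,\cdot)$ is convex and lower semicontinuous on $C$ for every $x\in C$.

**Definition 2.1.** The bifunction $f$ is called

(i) *pseudomonotone* if $f(y,x)\le0$ whenever $f(x,y)\ge0$;

(ii) *of Lipschitz type* with constants $\bar c_1,\bar c_2>0$ if
$$f(x,y)+f(y,z)-f(x,z)\ge-\bar c_1\|x-y\|^2-\bar c_2\|y-z\|^2\quad\forall x,y,z\in C. \tag{2.1}$$

Fix $\mu>0$. For $u,x\in C$ put $I(x)=\{i:x_i>0\}$ and
$$d(u,x)=\frac12\|u-x\|^2+\mu\sum_{i\in I(x)}x_i\Big(u_i\log\frac{u_i}{x_i}-u_i+x_i\Big),\qquad 0\log0=0 .$$
Then $d(x,x)=0$ and $d(u,x)\ge\frac12\|u-x\|^2$. If $p_i>0$ for all $i\in I(x)$, the gradient of $d(\cdot,x)$ at $p$ has components
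$$\nabla_1d(p,x)_i=p_i-x_i+\mu x_i\log\frac{p_i}{x_i},$$
where the last term is omitted for $i\notin I(x)$.

For positive $u$ and $x$ this is the function (2.5) of [1]. There it is set to $+\infty$ when $u$ lies on the boundary of $C$. By the next lemma, this makes no difference to the subproblems when $x$ is positive. When $x$ has a zero coordinate, the formula in [1] involves a division by zero, and ours is its limit.

**Lemma 2.2.** *Let $x\in C$, and let $h:C\to\mathbb R$ be convex and lower semicontinuous. Then $h+d(\cdot,x)$ has a unique minimizer $p$ on $C$. It satisfies $p_i>0$ for $i\in I(x)$, and*
$$h(p)-h(u)\le\langle\nabla_1d(p,x),u-p\rangle\quad\forall u\in C. \tag{2.2}$$

*Proof.* The objective is lower semicontinuous and strongly convex, so $p$ exists and is unique. Minimality of $p$ and convexity of $h$ give
$$h(p)-h(u)\le\frac{d(p+t(u-p),x)-d(p,x)}{t},\qquad 0<t<1 .$$
If $p_i=0$ for some $i\in I(x)$, then for $u=x$ the right side tends to $-\infty$ as $t\downarrow0$, since $s\log s$ has slope $-\infty$ at $0$. This is impossible. Hence $p_i>0$ on $I(x)$, and letting $t\downarrow0$ gives (2.2). □

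## 3. The extragradient algorithm

The following is Algorithm 3.1 of [1].

**Algorithm 3.1.**

*Step 0.* Fix $x^0\in C$ and positive numbers $c_0,c_1,\dots$, and put $k=0$.

*Step 1.* Compute $y^k=\operatorname{argmin}_{u\in C}\{c_kf(x^k,u)+d(u,x^k)\}$. Stop if $y^k=x^k$.

*Step 2.* Compute $x^{k+1}=\operatorname{argmin}_{u\in C}\{c_kf(y^k,u)+d(u,x^k)\}$.

*Step 3.* Replace $k$ by $k+1$ and repeat from Step 1.

**Proposition 3.2.** *If the algorithm stops at iteration $k$, then $x^k\in S$.*

*Proof.* Since $\nabla_1d(x^k,x^k)=0$, inequality (2.2) reads $-c_kf(x^k,u)\le0$ for all $u\in C$. □

The key estimate involves only the function $d$.

**Lemma 3.3.** *Let $x,y,z,u\in C$, with $y_i,z_i>0$ for $i\in I(x)$. Put*
$$\Delta=\|x-u\|^2-\|z-u\|^2,\qquad R=\|x-y\|^2+\|y-z\|^2 .$$
*Then*
$$2\langle\nabla_1d(y,x),z-y\rangle+2\langle\nabla_1d(z,x),u-z\rangle\le(1+\mu)\Delta-(1-2\mu)R .$$

*Proof.* The quadratic part of $d$ contributes $2\langle y-x,z-y\rangle+2\langle z-x,u-z\rangle=\Delta-R$ to the left side. The logarithmic part contributes $2\mu$ times
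$$\sum_{i\in I(x)}x_i\Big(y_i\log\frac{x_i}{y_i}+z_i\log\frac{y_i}{z_i}+u_i\log\frac{z_i}{x_i}\Big).$$
By (1.1), this sum is at most $\langle u-x,z-x\rangle$, because the indices outside $I(x)$ add $u_iz_i\ge0$ to that inner product. Finally, $2\langle u-x,z-x\rangle=\Delta+\|x-z\|^2\le\Delta+2R$. □

**Theorem 3.4.** *Let $S\neq\emptyset$. Let $f$ be pseudomonotone and of Lipschitz type, with $f(\cdot,u)$ upper semicontinuous for each $u\in C$. Assume that $\inf_kc_k>0$ and that, for some $\varepsilon>0$,*
$$2\mu+2c_k\max\{\bar c_1,\bar c_2\}\le1-\varepsilon\quad\forall k. \tag{3.1}$$
*If Algorithm 3.1 does not stop, then $\{x^k\}$ converges to a point of $S$.*

*Proof.* Let $u\in C$, and write $(x,y,z)=(x^k,y^k,x^{k+1})$. Lemma 2.2, applied to Steps 1 and 2, gives
$$c_k\big(f(x,y)-f(x,z)\big)\le\langle\nabla_1d(y,x),z-y\rangle,$$
$$c_k\big(f(y,z)-f(y,u)\big)\le\langle\nabla_1d(z,x),u-z\rangle .$$
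Add these inequalities, and use (2.1) on the left and Lemma 3.3 on the right. By (3.1),
$$\varepsilon\big(\|x^k-y^k\|^2+\|y^k-x^{k+1}\|^2\big)-2c_kf(y^k,u)\le(1+\mu)\big(\|x^k-u\|^2-\|x^{k+1}-u\|^2\big). \tag{3.2}$$

First take $u\in S$. Then $f(y^k,u)\le0$ by pseudomonotonicity. So $\|x^k-u\|$ is nonincreasing, the right side of (3.2) tends to $0$, and therefore $x^k-y^k\to0$ and $y^k-x^{k+1}\to0$. Along some subsequence, $x^k$, $y^k$ and $x^{k+1}$ thus converge to a common point $\bar x\in C$.

Now take any $u\in C$. Along this subsequence the right side of (3.2) again tends to $0$. Since $\inf_kc_k>0$, upper semicontinuity gives
$$f(\bar x,u)\ge\limsup f(y^k,u)\ge0 .$$
Hence $\bar x\in S$. The sequence $\|x^k-\bar x\|$ is then nonincreasing and has a subsequence tending to $0$, so $x^k\to\bar x$. □

**Remark 3.5.** Theorem 3.4 contains [1, Theorem 3.4]. The parameters there satisfy $c_k\to c>0$ and
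$$0<\mu<\tfrac13\min\{1-\varepsilon-2\bar c_1c_k,\ 1-\varepsilon-2\bar c_2c_k\},$$
which imply $\inf_kc_k>0$ and (3.1). The value $+\infty$ is formally allowed for $f$ in [1], but it is excluded by the assumed subdifferentiability of $f(x,\cdot)$ on $C$. We make no other use of subdifferentiability, and none of the assumed lower semicontinuity of $f$ on $C\times C$.

The condition $S\neq\emptyset$ is tacit in [1] and is necessary. For $n=1$, the bifunction $f(x,y)=x-y$ satisfies all the other hypotheses but has no equilibrium.

**Remark 3.6.** Estimating the two logarithmic terms separately, as in [1], gives the bound $\langle u-x,z-x\rangle+\langle y-x,z-x\rangle$. The joint estimate removes the second summand.

This matters for the statement as well as for the length of the proof. The factor $1+\mu-2\bar c_1c_k$ in [1, (3.17)] should be $1-\mu-2\bar c_1c_k$, as the display before it shows. After this correction, the argument in [1] requires $5\mu+2\bar c_1c_k<1$. The theorem is stated there with $3\mu$, and (3.1) needs only $2\mu$.

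**Remark 3.7.** The text of [1] calls the method linearly convergent. No rate is asserted in [1, Theorem 3.4], and a linear rate can fail under its hypotheses. Take $n=1$, $f(x,y)=(y-1)^4-(x-1)^4$, $x^0=2$ and $c_k=c$. Then $z=x^{k+1}$ solves
$$4c(z-1)^3+z-x^k+\mu x^k\log(z/x^k)=0 .$$
By induction $1<z<x^k$, and so $x^k-z\le4c(z-1)^3$. Since $x^k\to1$, it follows that $(x^{k+1}-1)/(x^k-1)\to1$.

## 4. The line search algorithm

To dispense with (2.1), Anh [1, Algorithm 4.1] takes the smallest $\lambda\in(0,1)$ satisfying the test (4.1) below. The proof below shows that all sufficiently small $\lambda>0$ pass this test, so no smallest one exists. We therefore use Armijo backtracking, as in [11], and leave the other steps unchanged.

Here $P_C$ is the projection onto $C$, and $g\in\partial_2f(z,z)$ means that $\langle g,u-z\rangle\le f(z,u)$ for all $u\in C$.

**Algorithm 4.1.**

*Step 0.* Fix $x^0\in C$, $\beta\in(0,1)$, numbers $\gamma_k\in(0,2)$ and positive numbers $c_k\to c>0$. Put $k=0$.

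*Step 1.* Compute $y^k$ as in Algorithm 3.1. Stop if $y^k=x^k$. Otherwise put $\delta_k=d(y^k,x^k)/(2c_k)>0$.

*Step 2.* Let $\lambda_k$ be the largest $\lambda\in\{\beta,\beta^2,\dots\}$ with
$$f\big(x^k+\lambda(y^k-x^k),y^k\big)+\delta_k\le0, \tag{4.1}$$
and put $z^k=x^k+\lambda_k(y^k-x^k)$.

*Step 3.* Pick $g^k\in\partial_2f(z^k,z^k)$ and compute
$$\sigma_k=\frac{-\lambda_kf(z^k,y^k)}{(1-\lambda_k)\|g^k\|^2},\qquad x^{k+1}=P_C(x^k-\gamma_k\sigma_kg^k).$$

*Step 4.* Replace $k$ by $k+1$ and repeat from Step 1.

Since $f$ is given only on $C\times C$, its subgradients need not be locally bounded near the boundary. We show directly that $\{g^k\}$ has a bounded subsequence, which is enough. The first lemma adapts the argument of Gale, Klee and Rockafellar [7].

**Lemma 4.2.** *If $f$ is lower semicontinuous on $C\times C$ and each $f(\cdot,u)$ is upper semicontinuous, then $f$ is continuous on $C\times C$.*

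*Proof.* Let $(x^j,u^j)\to(x,u)$, and choose $r$ larger than all coordinates of $x$ and $u$. For $a,b\in[0,r]^n$, convexity bounds $f(a,b)$ by the maximum of $f(a,v)$ over the vertices $v$ of this cube. By upper semicontinuity, $f(a,b)\le K$ for some constant $K$.

Fix $\theta\in(0,1)$. For large $j$, the points $x^j$ and $v^j=u+(u^j-u)/\theta$ lie in the cube. Since $u^j=(1-\theta)u+\theta v^j$, we get $f(x^j,u^j)\le(1-\theta)f(x^j,u)+\theta K$. Letting $j\to\infty$ and then $\theta\downarrow0$ gives $\limsup f(x^j,u^j)\le f(x,u)$. □

**Theorem 4.3.** *Let $S\ne\emptyset$ and $\liminf\gamma_k(2-\gamma_k)>0$. Let $f$ be pseudomonotone, satisfy the hypotheses of Lemma 4.2, and have $f(x,\cdot)$ subdifferentiable on $C$ for each $x\in C$. Then:*

(i) *Algorithm 4.1 is well defined and $g^k\ne0$. If it stops at iteration $k$, then $x^k\in S$.*

(ii) *For every $x^*\in S$,*
$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\gamma_k(2-\gamma_k)\sigma_k^2\|g^k\|^2 .$$

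(iii) *If the algorithm does not stop, then $\{x^k\}$ converges to a point of $S$.*

*Proof.* (i) Comparing $y^k$ with $x^k$ in Step 1 gives
$$f(x^k,y^k)\le-2\delta_k\le-\|y^k-x^k\|^2/(2c_k). \tag{4.2}$$
By continuity, (4.1) holds for all small $\lambda>0$, so $\lambda_k$ exists. Moreover $\langle g^k,y^k-z^k\rangle\le f(z^k,y^k)\le-\delta_k<0$. Thus $g^k\neq0$, and the additional stopping test $0\in\partial_2f(z^k,z^k)$ of [1] is never met. The last assertion is Proposition 3.2.

(ii) Pseudomonotonicity gives $\langle g^k,z^k-x^*\rangle\ge-f(z^k,x^*)\ge0$. Hence
$$\langle g^k,x^k-x^*\rangle\ge\langle g^k,x^k-z^k\rangle=\frac{\lambda_k}{1-\lambda_k}\langle g^k,z^k-y^k\rangle\ge\sigma_k\|g^k\|^2 .$$
Now expand $\|x^k-\gamma_k\sigma_kg^k-x^*\|^2$ and use the nonexpansiveness of $P_C$.

(iii) By (ii), $\{x^k\}$ is bounded and $\sigma_k\|g^k\|\to0$. If $\rho_k=\|y^k-x^k\|>1$, then convexity and (4.2) give
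$$f\big(x^k,x^k+(y^k-x^k)/\rho_k\big)\le-\rho_k/(2c_k).$$
The left side is bounded, by Lemma 4.2. So $\{y^k\}$ and $\{z^k\}$ are bounded.

Let $e_i$ be the $i$-th unit vector. Testing $g^k$ at $u=z^k+e_i$ and $u=z^k-z_i^ke_i$ yields a constant $K$ with
$$g_i^k\le K,\qquad z_i^kg_i^k\ge-K\qquad\forall i,k. \tag{4.3}$$
Suppose that $\|g^k\|\to\infty$. By the first bound, $\sum_ig_i^k\le-\frac12\|g^k\|$ for large $k$. Since $x^{k+1}\ge x^k-\gamma_k\sigma_kg^k$ componentwise, for such $k$ we have
$$\sum_i(x_i^{k+1}-x_i^k)\ge\tfrac12\gamma_k\sigma_k\|g^k\|\ge\tfrac12\|x^{k+1}-x^k\| .$$
The bounded sequence $\{x^k\}$ therefore has finite length and converges. Let $J$ be the set of indices at which its limit vanishes. For $i\notin J$, the inequality $z_i^k\ge(1-\beta)x_i^k$ and (4.3) show that $g_i^k$ is bounded. Hence $\sum_{i\in J}g_i^k\to-\infty$, and $\sum_{i\in J}x_i^k$ is eventually strictly increasing. This is impossible for a nonnegative sequence tending to $0$.

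We may thus pass to a subsequence along which $g^k$ is bounded and $x^k\to\bar x$. Along it, $\lambda_k\delta_k\le\sigma_k\|g^k\|^2\to0$. The point $w^k=x^k+(\lambda_k/\beta)(y^k-x^k)\in C$ then satisfies
$$\|w^k-x^k\|^2\le4c_k\lambda_k\delta_k/\beta^2\to0 .$$
The test (4.1) fails at $\lambda=\lambda_k/\beta$. This is also true when $\lambda_k=\beta$, because $f(y^k,y^k)=0$. With (4.2) and uniform continuity on bounded sets, we obtain
$$\delta_k<f(w^k,y^k)-f(x^k,y^k)\to0 ,$$
so $y^k\to\bar x$ along the subsequence. Lemma 2.2 and Lemma 3.3 with $z=y$ give, for every $u\in C$,
$$2c_k\big(f(x^k,y^k)-f(x^k,u)\big)\le(1+\mu)\big(\|x^k-u\|^2-\|y^k-u\|^2\big)-(1-2\mu)\|x^k-y^k\|^2 .$$
In the limit, $f(\bar x,u)\ge0$. Thus $\bar x\in S$, and (ii) with $x^*=\bar x$ shows that the whole sequence converges to $\bar x$. □

## 5. Application to complementarity problems

Given $\varphi:C\to\mathbb R^n$, put $f(x,y)=\langle\varphi(x),y-x\rangle$. Then $S$ consists of the points $x\ge0$ with $\varphi(x)\ge0$ and $\langle x,\varphi(x)\rangle=0$.

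**Corollary 5.1.** *Let $\varphi$ be $L$-Lipschitz, let $f$ be pseudomonotone, and let $S\neq\emptyset$. If $\inf_kc_k>0$ and $2\mu+L\sup_kc_k<1$, then Algorithm 3.1 either stops at a solution of the complementarity problem or converges to one.*

*Proof.* We have
$$f(x,y)+f(y,z)-f(x,z)=\langle\varphi(y)-\varphi(x),z-y\rangle\ge-\tfrac L2\big(\|x-y\|^2+\|y-z\|^2\big).$$
Apply Proposition 3.2 and Theorem 3.4 with $\bar c_1=\bar c_2=L/2$. □
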